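# Polyhedral Sensitivity Patterns of Weakly Coupled Quasi-Variational Inclusions

Claude

*Autonomous unpublished manuscript*

In this paper, we determine which finite tilings of $\mathbb R^n$ by polyhedral cones occur as the regions of insensitivity of a quasi-variational inclusion whose resolvent is $\gamma$-Lipschitz in the state, for arbitrarily small $\gamma$. Moving sets give only regular tilings. We prove that a tiling occurs for every $\gamma>0$ exactly when it is obtained by finitely many rounds of regular subdivision. If a given tiling needs $h\ge1$ rounds, the least possible ratio between the largest and the smallest distance of the corresponding solutions is of order $\gamma^{1-h}$ as $\gamma\to0$. We also classify the active-set patterns of nondegenerate polytopal constraints with fixed normals and sufficiently slowly varying right-hand sides.

*Key Words:* quasi-variational inclusions; sensitivity analysis; implicit resolvents; active sets; recursively regular subdivisions.

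## 1. INTRODUCTION

Quasi-variational inequalities and inclusions describe equilibria whose constraints depend on the unknown state. Noor and Noor [13] studied the sensitivity of the inclusion $0\in Tu+A(u,u)$ by combining implicit resolvent equations with the fixed point method of Dafermos [3]. Their key hypothesis is that the resolvent of $A(\cdot,u)$ is Lipschitz in $u$ with a small constant $\gamma$. For projections, the admissible range of $\gamma$ found by Noor and Oettli [14] was enlarged by Nesterov and Scrimali [11]. The standard example is the moving set $K+\Phi(u)$. Wachsmuth [17] obtained sharp constants and differentiability for it through the substitution $x=u-\Phi(u)$, which produces an ordinary variational inequality, and he treated moving monotone operators in [18]. Polyhedra with varying right-hand sides give a second class of examples, by a result of Yen [20]. For local sensitivity under varying constraints, see also Outrata [15] and Lu and Robinson [9]. These works bound the speed of the solution or describe it near a point. They do not say what global structure the resolvent hypothesis allows beyond that of a moving set.

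We examine this question through the regions of loads on which the solution does not move. For a fixed polytope, these regions are translates of the cones of its normal fan, which form a *regular* tiling. This fact underlies the basis decomposition theorem of Walkup and Wets [19] and the normal maps of Robinson [16]; see also De Loera, Rambau, and Santos [4]. We ask which tilings by polyhedral cones occur under the hypothesis of [13] when $\gamma$ is arbitrarily small.

The answer is the class obtained by iterating regular subdivision. Jaume and Rote [7] studied such subdivisions under the name *recursively regular*, and Akopyan and Karasev [1] considered similar hierarchical partitions. The finest regular coarsening used in Lemma 3.1 comes from [7]. To our knowledge, the connection with resolvents, the sharp exponent in Theorem 3.1, and the smooth realization in Lemma 3.2 are new. They yield a basis decomposition theorem, with its converse, for nondegenerate weakly coupled polytopal constraints. They also show that in each odd dimension $n\ge5$, arbitrarily weak nonlinear coupling produces far more active-set patterns than all moving polytopes and all affine couplings together.

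## 2. PRELIMINARIES

Throughout, $H=\mathbb R^n$ has the Euclidean inner product. A *family* $A$ assigns to each $u\in H$ a maximal monotone operator $A(\cdot,u)$ on $H$. Given $T\colon H\to H$ and a load $f\in H$, we seek $u\in H$ with

$$f\in Tu+D(u),\qquad D(u):=A(u,u). \tag{2.1}$$

A given $u$ solves (2.1) exactly for the loads in $Tu+D(u)$. Thus, when (2.1) is uniquely solvable, each value of $D$ with nonempty interior is a translate of a region of loads on which the solution stays fixed.

If $A(\cdot,u)$ is the normal cone operator of a nonempty closed convex set $K(u)$, then (2.1) is the quasi-variational inequality

$$u\in K(u),\qquad \langle Tu-f,v-u\rangle\ge0\quad\text{for all }v\in K(u). \tag{2.2}$$

We call the family *polyhedral* if

$$K(u)=K_{b(u)}\neq\emptyset,\qquad K_b=\{x:\langle r_i,x\rangle\le b_i,\ i=1,\dots,m\}, \tag{2.3}$$

where the $r_i$ are distinct unit vectors that positively span $H$. In this case put $s_i(u)=b_i(u)-\langle r_i,u\rangle$. A point $u$ is *feasible* if all $s_i(u)\ge0$, and its *active set* is $I(u)=\{i:s_i(u)=0\}$. At feasible points $D(u)=\operatorname{cone}\{r_i:i\in I(u)\}$, and elsewhere $D(u)$ is empty. The *pattern* of the family is the collection of the active sets of its feasible points. The family is *nondegenerate* if the active normals are linearly independent at every feasible point.

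We call a family *reducible* if

$$D(u)=B(g(u))+G(u)\qquad\text{for all }u\in H, \tag{2.4}$$

for some monotone set-valued $B$ and arbitrary maps $g,G\colon H\to H$. Moving sets and moving operators are reducible, with $g(u)=u-\Phi(u)$.

The following is the hypothesis of [13].

*Assumption* 2.1. For some $\rho>0$, the resolvents $J_{A(u)}=(\mathrm{Id}+\rho A(\cdot,u))^{-1}$ satisfy

$$\|J_{A(u)}w-J_{A(v)}w\|\le\gamma\|u-v\|\qquad\text{for all }u,v,w\in H,$$

where $0<\gamma<1$.

For (2.2), the resolvent is the projection $P_{K(u)}$, whatever the value of $\rho$. If $T$ is strongly monotone and Lipschitz and $\gamma$ is small enough, then (2.2) has a unique solution, which is Lipschitz in $f$ [13, 14].

LEMMA 2.1. *Let Assumption 2.1 hold, and let $D(u)$ and $D(v)$ be nonempty closed convex cones. Then*

$$\langle a-a',u-v\rangle\ge-\gamma\|a-a'\|\,\|u-v\|\qquad\text{for }a\in D(u),\ a'\in D(v). \tag{2.5}$$

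*If $D(v)$ meets the interior of $D(u)$, then $u=v$.*

*Proof.* For $t>0$ put $z=u+\rho ta$. Then $J_{A(u)}z=u$, so $J_{A(v)}z=u-e$ with $\|e\|\le\gamma\|u-v\|$. Hence $ta+e/\rho\in A(u-e,v)$. Since $ta'\in A(v,v)$, monotonicity gives

$$\langle t(a-a')+e/\rho,\;u-v-e\rangle\ge0.$$

Divide by $t$ and let $t\to\infty$ to obtain (2.5). For the last assertion, take $a'\in D(v)\cap\operatorname{int}D(u)$ and $a=a'-t(u-v)$ with $t>0$ small. ∎

DEFINITION 2.1. Let $\Omega$ be a polyhedral cone with nonempty interior. A *tiling* of $\Omega$ is a finite set $\Sigma$ of polyhedral cones whose interiors are nonempty and pairwise disjoint and whose union is $\Omega$.

(a) $\Sigma$ is *regular* if there are distinct points $p_\sigma$, $\sigma\in\Sigma$, such that

$$\langle a,p_\tau-p_\sigma\rangle\le0\qquad\text{for all }\sigma,\tau\in\Sigma,\ a\in\sigma. \tag{2.6}$$

(b) The *depth* of $\Sigma$ is the least $h$ for which there is a chain of tilings $\{\Omega\}=\Sigma_0,\Sigma_1,\dots,\Sigma_h=\Sigma$ in which each $\omega\in\Sigma_j$, $j<h$, is regularly tiled by the cones of $\Sigma_{j+1}$ that it contains. We call these cones the *children* of $\omega$, and $j$ the *level* of $\omega$. A single child is allowed. If there is no such chain, the depth is infinite.

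A *complete fan* is a finite collection of pointed polyhedral cones that covers $H$, is closed under taking faces, and in which any two cones meet in a common face. Its depth is that of the tiling by its maximal cones. The cones of a general tiling need not meet in common faces.

DEFINITION 2.2. Let $\Sigma$ be a tiling of $H$ with at least two cones. A family satisfying Assumption 2.1 *realizes* $\Sigma$ if for each $\sigma\in\Sigma$ there is a point $u_\sigma$ with $D(u_\sigma)=\sigma$. These points are distinct, and they are unique by Lemma 2.1. The *spread* of the realization is

$$\max_{\sigma,\tau}\|u_\sigma-u_\tau\|\Big/\min_{\sigma\ne\tau}\|u_\sigma-u_\tau\|.$$

LEMMA 2.2. *Let $\Sigma$ tile $\Omega$, let points $p_\sigma$, not necessarily distinct, satisfy (2.6), and put $\psi(a)=\max_\sigma\langle a,p_\sigma\rangle$. For each value $p$ among them,*

$$\bigcup\{\sigma:p_\sigma=p\}=\{a\in\Omega:\psi(a)=\langle a,p\rangle\}.$$

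*These sets form a regular tiling of $\Omega$.*

*Proof.* The right side is a polyhedral cone containing the left side, so it has nonempty interior. At an interior point, $\psi$ has gradient $p$, so no other value attains the maximum. Such a point therefore belongs to the left side. Taking closures gives equality, and the last assertion follows. ∎

In particular, suppose that $\Sigma$ is regular and $a=\sum c_ia_i\in\sigma$, where $c_i>0$ and $a_i\in\Omega$. Then

$$\sum c_i\psi(a_i)-\psi(a)=\sum c_i\big(\psi(a_i)-\langle a_i,p_\sigma\rangle\big)\ge0, \tag{2.7}$$

with equality if and only if every $a_i$ lies in $\sigma$.

Part (a) of the next lemma is known [20].

LEMMA 2.3. (a) *There is a constant $L$, depending only on the $r_i$, such that $\|P_{K_b}w-P_{K_{b'}}w\|\le L\|b-b'\|$ for all $w$ whenever both sets are nonempty.*

(b) *If a polyhedral family satisfies Assumption 2.1, then its feasible set is bounded, and the values of $D$ with nonempty interior form a tiling of $H$.*

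*Proof.* (a) Let $R_I$ be the matrix with rows $r_i$, $i\in I$. We have $x=P_{K_b}w$ if and only if, for some possibly empty $I$ with independent rows,

$$x=w-R_I^{\mathsf T}\lambda\in K_b,\qquad \lambda=(R_IR_I^{\mathsf T})^{-1}(R_Iw-b_I)\ge0.$$

For fixed $w$ and $I$, these conditions define a closed polyhedron of vectors $b$. On it, $x$ is affine in $b$ with linear part independent of $w$. Finitely many such polyhedra cover the segment $[b,b']$, which proves (a).

(b) A feasible point satisfies $u=P_{K(u)}u$, so $(1-\gamma)\|u\|\le\max_{x\in K(0)}\|x\|$. Given $a\in H$ and $t>0$, let $u_t$ be the fixed point of the contraction $u\mapsto P_{K(u)}(ta)$. Then $u_t$ is feasible and $a-u_t/t\in D(u_t)$. Since $D$ has finitely many values, all closed, letting $t\to\infty$ shows that they cover $H$. Those with nonempty interior cover a dense set, and hence all of $H$. Their interiors are disjoint by Lemma 2.1. ∎

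## 3. MAIN RESULTS

We first show that each round of subdivision after the first forces a new length scale. We use Hoffman's theorem [6]: the distance from a point to the solution set of a consistent finite system of linear inequalities is at most a constant times the largest violation, where the constant depends only on the coefficient matrix.

LEMMA 3.1. *Let $\Sigma$ be a tiling of $H$ of depth $h$, where $1\le h\le\infty$. There is $\Lambda=\Lambda(\Sigma)>0$ such that every realization with constant $\gamma$ has spread at least $(\Lambda\gamma)^{-j}$ for every integer $0\le j<h$.*

*Proof.* Call $S\subset\Sigma$ a *block* if its union is a polyhedral cone. Let $M_S$ be the cone of all tuples $(p_\sigma)_{\sigma\in S}$ satisfying (2.6) within $S$. It is defined by finitely many inequalities, since it suffices to let $a$ run through a finite set of unit generators of each $\sigma$.

Call $\sigma,\tau\in S$ equivalent if $p_\sigma=p_\tau$ for every tuple in $M_S$. A convex cone covered by finitely many subspaces lies in one of them. Hence a single tuple in $M_S$ separates all inequivalent pairs. By Lemma 2.2, the equivalence classes are blocks, and their unions tile the union of $S$ regularly.

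Now take a realization, and let $d(S)$ be the diameter of $\{u_\sigma:\sigma\in S\}$. By (2.5) with $a'=0$, the tuple $(u_\sigma)_{\sigma\in S}$ violates the inequalities defining $M_S$ by at most $\gamma d(S)$. Hoffman's theorem gives a tuple in $M_S$ with

$$\|u_\sigma-p_\sigma\|\le\tfrac12\Lambda\gamma\,d(S)\qquad\text{for all }\sigma\in S,$$

where one $\Lambda$ serves for all the finitely many blocks. Thus every class $S'$ of $S$ satisfies

$$d(S')\le\Lambda\gamma\,d(S). \tag{3.1}$$

Start from the block $\Sigma$ and replace each block by its classes, $j$ times. The unions of the blocks form a chain as in Definition 2.1. Since $j<h$, some final block has at least two members. By (3.1), the corresponding points are at distance at most $(\Lambda\gamma)^jd(\Sigma)$. ∎

For the converse, we switch on the subdivision of a cone $\omega$ only at states where every constraint whose normal lies outside $\omega$ has enough slack.

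LEMMA 3.2. *Let $\Sigma$ be a tiling of $H$ of finite depth $h\ge1$. Let $\mathcal F$ be a complete fan such that each $\sigma\in\Sigma$ is a union of cones of $\mathcal F$, and let $r_1,\dots,r_m$ be the unit generators of its rays. There is a constant $C$ such that, for all small $\varepsilon>0$, some bounded $C^\infty$ map $b\colon H\to[0,\infty)^m$ has the following properties.*

(a) *The map $b$ is $C\varepsilon$-Lipschitz.*

(b) *The family (2.3) realizes $\Sigma$ with spread at most $C\varepsilon^{1-h}$.*

(c) *If $\Sigma$ consists of the maximal cones of $\mathcal F$, then the active sets are exactly the sets $\{i:r_i\in F\}$, $F\in\mathcal F$.*

*Proof.* **Step 1: Constants.** Fix a chain $\Sigma_0,\dots,\Sigma_h$, and regard cones of different levels as different objects. For $\omega$ of level less than $h$, choose distinct points $p_\tau$ satisfying (2.6) for its children $\tau$, translated so that one of them is $0$. Then $\psi_\omega(a)=\max_\tau\langle a,p_\tau\rangle$ is nonnegative on $H$. Put $M=\sum_\omega\max_i\psi_\omega(r_i)$.

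For $I\subset\{1,\dots,m\}$, let $a_I=\sum_{i\in I}r_i$, and let $F_I$ be the smallest cone of $\mathcal F$ containing $a_I$. Since $a_I$ lies in the relative interior of $F_I$, we can write

$$a_I=\sum_kc_{Ik}r_k,$$

with $c_{Ik}>0$ if $r_k\in F_I$ and $c_{Ik}=0$ otherwise.

Say that a cone *contains $I$* if it contains all $r_i$, $i\in I$. Suppose that $\omega$ has level less than $h$ and contains $I$. A child containing $a_I$ is a union of cones of $\mathcal F$, so it contains $F_I$. Hence $\psi_\omega$ is linear on $F_I$, and (2.7) gives

$$d_\omega(I):=\sum_{i\in I}\psi_\omega(r_i)-\sum_kc_{Ik}\psi_\omega(r_k)\ge0,$$

with equality only if some child of $\omega$ contains $I$. Choose $\delta>0$ so that

$$\delta\Big(m+\sum_kc_{Ik}\Big)<d_\omega(I)\quad\text{whenever $\omega$ contains $I$ and }d_\omega(I)>0. \tag{3.2}$$

From now on let $(M+\delta)\varepsilon\le\delta/2$. In particular, $\varepsilon\le1/2$.

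**Step 2: Construction.** Fix a smooth $\phi\colon\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Put $b^{(0)}=0$, and give the cone of level zero the weight $\chi_H\equiv1$. Define recursively

$$b_i^{(j+1)}(u)=b_i^{(j)}(u)+\varepsilon^j\sum_{\omega\in\Sigma_j}\chi_\omega(u)\psi_\omega(r_i),\qquad s_i^{(j)}(u)=b_i^{(j)}(u)-\langle r_i,u\rangle,$$

$$\chi_\omega(u)=\prod_{i:\,r_i\notin\omega}\phi\left(\frac{s_i^{(j)}(u)}{\delta\varepsilon^{j-1}}\right)\qquad(\omega\in\Sigma_j,\ 1\le j<h).$$

Set $b=b^{(h)}$. This map is smooth, bounded, and nonnegative, so $0\in K(u)$ for all $u$. Moreover,

$$0\le s_i^{(j)}-s_i^{(l)}\le M\varepsilon^l\qquad(l<j). \tag{3.3}$$

The map $b^{(1)}$ is constant. If $\|\nabla b_i^{(j)}\|\le1$ for all $i$, then $\|\nabla s_i^{(j)}\|\le2$. The weights of level $j$ then have gradients $O(\varepsilon^{1-j})$, so $b^{(j+1)}-b^{(j)}$ has derivative $O(\varepsilon)$, uniformly in $u$. Induction proves (a). By Lemma 2.3(a), Assumption 2.1 holds for small $\varepsilon$.

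**Step 3: Nearly active constraints.** For $1\le j\le h$, call $u$ *$j$-feasible* if $s_i^{(j)}(u)>-\delta\varepsilon^{j-1}$ for all $i$, and put

$$I_j(u)=\{i:s_i^{(j)}(u)<\delta\varepsilon^{j-1}\}.$$

We claim that every $j$-feasible point $u$ satisfies:

(i) each $\omega$ of level less than $j$ with $\chi_\omega(u)>0$ contains $I_j(u)$;

(ii) at each level less than $j$, some $\omega$ has $\chi_\omega(u)=1$;

(iii) some cone of $\Sigma_j$ contains $I_j(u)$.

We use induction on $j$. Assertions (i) and (ii) are clear at level zero, so consider a level $l$ with $1\le l<j$. For $i\in I_j(u)$, (3.3) gives

$$s_i^{(l)}(u)<\delta\varepsilon^{j-1}\le\tfrac12\delta\varepsilon^{l-1},$$

which proves (i). For every $i$, it also gives

$$s_i^{(l)}(u)>-(\delta+M)\varepsilon^l\ge-\delta\varepsilon^{l-1}.$$

Thus $u$ is $l$-feasible. By induction, some $\omega\in\Sigma_l$ contains $I_l(u)$. This $\omega$ has $\chi_\omega(u)=1$, which proves (ii).

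For any $I\subset I_j(u)$, cancellation of the terms linear in $u$ gives

$$\sum_{i\in I}s_i^{(j)}(u)-\sum_kc_{Ik}s_k^{(j)}(u)=\sum_{l<j}\varepsilon^l\sum_{\substack{\omega\in\Sigma_l\\ \chi_\omega(u)>0}}\chi_\omega(u)\,d_\omega(I). \tag{3.4}$$

By (i), every term on the right is nonnegative. For $I=I_j(u)$, the left side is at most $\delta\varepsilon^{j-1}(m+\sum_kc_{Ik})$. By (ii), some $\omega\in\Sigma_{j-1}$ has weight $1$, and (3.2) forces $d_\omega(I)=0$. Hence a child of $\omega$ contains $I$, which proves (iii).

**Step 4: Realization.** Every feasible point is $h$-feasible and satisfies $I(u)\subset I_h(u)$. By (iii), each value of $D$ lies in a cone of $\Sigma$. Fix $\sigma\in\Sigma$. By Lemma 2.3(b), some value $D(u)$ with nonempty interior meets the interior of $\sigma$. Therefore $D(u)\subset\sigma$.

Let $\sigma_l$ be the cone of level $l$ containing $\sigma$. It is the only cone of that level containing $I(u)$. Every $v$ near $u$ is $h$-feasible and satisfies $I(u)\subset I_h(v)$. By (i) and (ii), the cones $\sigma_l$, $l<h$, have weight $1$ at $v$, and all other weights vanish. Thus $b$ is constant near $u$, and for $r_i\in\sigma$,

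$$b_i(u)=\sum_{l<h}\varepsilon^l\psi_{\sigma_l}(r_i)=\langle r_i,u_\sigma\rangle,\qquad u_\sigma:=\sum_{l=1}^h\varepsilon^{l-1}p_{\sigma_l}.$$

The active normals span $H$, so $u=u_\sigma$. Hence every $r_i\in\sigma$ is active, and $D(u_\sigma)=\sigma$.

The points $u_\sigma$ are bounded independently of $\varepsilon$. If $l$ is the first level at which $\sigma_l\ne\tau_l$, then

$$u_\sigma-u_\tau=\varepsilon^{l-1}\big(p_{\sigma_l}-p_{\tau_l}+O(\varepsilon)\big),\qquad p_{\sigma_l}\ne p_{\tau_l}.$$

Since $l\le h$, this proves (b).

**Step 5: Active sets.** Assume the hypothesis of (c). Let $u$ be feasible, and apply (3.4) with $j=h$ and $I=I(u)$. The left side equals $-\sum_kc_{Ik}s_k(u)\le0$, and the right side is nonnegative. Hence every $r_k\in F_I$ is active.

By (iii), some $\sigma\in\Sigma$ contains $I$. The cone $F_I$ is a face of $\sigma$ containing $\sum_{i\in I}r_i$, so it contains each summand. Therefore $I=\{i:r_i\in F_I\}$.

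Finally, $K(v)$ is one fixed polytope for $v$ near $u_\sigma$, and its normal cone at $u_\sigma$ is $\sigma$. Every face of $\sigma$ is the normal cone at some nearby point of this polytope. So every cone of $\mathcal F$ occurs. ∎

THEOREM 3.1. *Let $\Sigma$ be a tiling of $\mathbb R^n$ with at least two cones, and let $h$ be its depth. There are $\gamma_0\in(0,1)$ and $c,C>0$, depending only on $\Sigma$, such that the following hold for $0<\gamma<\gamma_0$.*

(a) *Some family satisfying Assumption 2.1 with constant $\gamma$ realizes $\Sigma$ if and only if $h<\infty$.*

(b) *If $h<\infty$, every such realization has spread at least $c\gamma^{1-h}$, and one of them is polyhedral, has a $C^\infty$ right-hand side, and has spread at most $C\gamma^{1-h}$.*

(c) *Some reducible family realizes $\Sigma$ if and only if $h=1$.*

*Proof.* If $h=\infty$, Lemma 3.1 holds for all $j$, which is impossible when $\Lambda\gamma<1$. If $h<\infty$, the same lemma gives the lower bound in (b). The facet hyperplanes of the cones of $\Sigma$, together with the coordinate hyperplanes, cut $H$ into a fan $\mathcal F$ as in Lemma 3.2. Taking $\varepsilon$ to be a small fixed multiple of $\gamma$ and using Lemma 2.3(a), we obtain the rest of (a) and (b).

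Suppose that (2.4) holds, and put $p_\sigma=g(u_\sigma)$. The set $B(p_\sigma)=\sigma-G(u_\sigma)$ has recession cone $\sigma$, so the $p_\sigma$ are distinct. For $a\in\sigma$ and $t>0$, monotonicity gives

$$\langle ta-G(u_\sigma)+G(u_\tau),\,p_\sigma-p_\tau\rangle\ge0.$$

Letting $t\to\infty$ yields (2.6), so $h=1$. Conversely, by Lemma 2.2, a regular tiling is realized by the fixed polytope $\operatorname{conv}\{p_\sigma\}$. ∎

The next example shows that every depth $h\ge2$, including $\infty$, occurs for simplicial fans in $\mathbb R^3$. It iterates the classical twisted triangulation of a triangle [4].

EXAMPLE 3.1. Let $\sigma=\operatorname{cone}(e_1,e_2,e_3)$ be simplicial, with indices taken modulo 3, and put $e_i'=e_i+e_1+e_2+e_3$. To *twist* $\sigma$, first cut it into $\operatorname{cone}(e_1',e_2',e_3')$ and the three cones $\kappa_i=\operatorname{cone}(e_i,e_{i+1},e_i',e_{i+1}')$. Then cut each $\kappa_i$ along the diagonal $\operatorname{cone}(e_i,e_{i+1}')$.

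Start with the normal fan of a tetrahedron and twist one cone. Then twist one half of a newly created $\kappa_i$, and continue until $k\ge1$ twists have been made. The result is a complete simplicial fan with $3k+4$ rays. We claim that its depth is $k+1$.

The first cut preserves the regularity of any tiling containing $\sigma$. Indeed, let $x_i$ be the coordinates in the basis $e_i$, and let $\eta>0$ be small. Add $-\eta(x_1+x_2+x_3)$ to the form $\langle\cdot,p_\sigma\rangle$ for the inner cone, and add $-4\eta x_{i+2}$ for $\kappa_i$. Condition (2.6) is checked on generators, since the old inequalities involving $p_\sigma$ are strict at the $e_i'$ and at generators outside $\sigma$. A diagonal cut is regular within $\kappa_i$, so it can share a round with the first cut of the next twist. Thus the depth is at most $k+1$.

Conversely, take any chain ending in this tiling, and suppose that a cone $\omega$ of the chain contains a twisted cone $\sigma$. The function $\psi=\psi_\omega$ is linear on each diagonal. Since $e_i+e_{i+1}'=e_{i+1}+e_i'$, we have

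$$\psi(e_i)+\psi(e_{i+1}')\le\psi(e_{i+1})+\psi(e_i').$$

Summing over $i$ shows that all three inequalities are equalities. By (2.7), each $\kappa_i$ lies in one child of $\omega$. By induction, the cones $\kappa_i$ of the last twist are still uncut at level $k$, which proves the claim.

Now make a single twist with $e_i'=5e_i+2e_{i+1}+e_{i+2}$ instead. The triples $(e_1',e_2',e_3')$, $(e_i,e_{i+1},e_{i+1}')$, and $(e_i,e_{i+1}',e_i')$ have positive determinants $104$, $2$, and $1$ in the basis $e_i$, so the seven cones still triangulate $\sigma$. Here

$$9e_i+e_{i+1}'=e_{i+1}+2e_i'.$$

Subtract a linear function so that all $\psi(e_i)=0$. Then $\psi(e_{i+1}')\le2\psi(e_i')$ for all $i$, and hence $\psi(e_1')\ge0$. By (2.7), $\sigma$ lies in one child of $\omega$. Thus $\sigma$ is never cut, and this fan has infinite depth.

We now classify the active sets. The *pattern* of a simplicial fan whose rays are generated by some of the $r_i$ consists of the index sets of the extreme rays of its cones. For constant $b$, the nondegenerate patterns are classically those of the regular simplicial fans [4].

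THEOREM 3.2. *Fix distinct unit vectors $r_1,\dots,r_m$ that positively span $\mathbb R^n$. There is $\eta_0>0$ such that, for each $0<\eta<\eta_0$, the patterns of the nondegenerate families (2.3) with $\eta$-Lipschitz $b$ are exactly the patterns of the complete simplicial fans of finite depth whose rays are generated by some of the $r_i$. Each of them occurs with $b\in C^\infty$.*

*Proof.* Given such a fan, apply Lemma 3.2 to its rays. The resulting polytopes are uniformly bounded, so the unused constraints are never active if their right-hand sides are large constants.

Conversely, take a nondegenerate family with $\eta$ small. By Lemma 2.3, it satisfies Assumption 2.1 with $\gamma=L\eta$, has a compact feasible set, and realizes a tiling $\Sigma$ by simplicial cones. Only finitely many tilings are generated by the $r_i$. By Theorem 3.1, we can therefore choose $\eta_0$ so that $\Sigma$ has finite depth.

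We may also assume that $\eta_0\|R_E^{-1}\|<1$ for every index set $E$ of a basis among the $r_i$. Then $u\mapsto s_E(u)=b_E(u)-R_Eu$ is a homeomorphism of $\mathbb R^n$.

Let $u$ be feasible, extend $I(u)$ to such a set $E$, and choose $l\in E$. Increase $s_l$ while holding the other coordinates of $s_E$ fixed. The resulting curve is initially feasible and is unbounded. At the end of its first feasible arc, the active set contains $I(u)\setminus\{l\}$ and an index outside $E$.

If $|I(u)|<n$, we choose $l\notin I(u)$ and repeat. This shows that every active set lies in one of size $n$. If $|I(u)|=n$, the same construction shows that each facet of $D(u)$ is a facet of another cone of $\Sigma$. In that case every subset of $I(u)$ is also an active set near $u$, because $s_E$ is a homeomorphism and the other constraints are slack.

It remains to check, by a standard argument, that the cones of $\Sigma$ meet in common faces. Let $a$ be in the relative interior of $\sigma\cap\tau$. In a small ball about $a$, join the interiors of $\sigma$ and $\tau$ by a generic segment, which avoids all faces of codimension at least two. Consecutive cones along the segment share a facet containing $a$, so they have the same smallest face containing $a$. This face is therefore common to $\sigma$ and $\tau$, and it equals $\sigma\cap\tau$. ∎

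If $b$ is affine, or if $K(u)=K+\Phi(u)$ with a fixed system of inequalities $K$ and a contraction $\Phi$, then the pattern is that of a fixed system of affine inequalities. The next result shows how few patterns arise in this way. The comparison by counting follows Kalai [8]. The idea of triangulating many facets independently is used by Nevo, Santos, and Wilson [12].

THEOREM 3.3. *Fix an odd $n\ge5$. There is $c>0$ such that, for every large even $m$, some normals $r_1,\dots,r_m\in\mathbb R^n$ have the following property. For every $\gamma\in(0,1)$, the nondegenerate families (2.3) with $b\in C^\infty$ that satisfy Assumption 2.1 with constant $\gamma$ have at least*

$$2^{\,c\,m^{(n-1)/2}}$$

*different patterns. Only $2^{O(m\log m)}$ of these are patterns of systems of $m$ affine inequalities in $\mathbb R^n$.*

*Proof.* Write $n=2k-1$ and $m=2N$. Let $P$ be the convex hull of the $m$ points

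$$(t,t^2,\dots,t^{2k-2},t^{2k}),\qquad t\in\mathbb Z+\tfrac12,\quad|t|<N.$$

The polynomials $(t-t_0)^2$ show that all these points are vertices. Any $n$ of them are affinely independent by the Vandermonde determinant, and a hyperplane contains at most $2k=n+1$ of them. Hence $P$ has dimension $n$. Each facet is either a simplex or has $n+1$ vertices and only simplices as proper faces. A facet of the second kind is the convex hull of a circuit. It has exactly two triangulations on its vertices, and both are regular [4, Section 2.4].

Let $q_1,\dots,q_k$ be distinct even integers with $|q_j|<N$ and $\sum q_j=0$. The polynomial

$$\prod_{j=1}^k\big((t-q_j)^2-\tfrac14\big)$$

has no $t^{2k-1}$ term, is nonnegative on $\mathbb Z+\frac12$, and vanishes exactly at the $2k$ points $q_j\pm\frac12$. It therefore defines a facet of the second kind. Different sets $\{q_j\}$ give different facets, so there are at least $cm^{k-1}$ such facets.

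Move the origin to an interior point of $P$, and let the $r_i$ point to the vertices. The cones over the facets form a regular tiling, with the vertices of the polar polytope as the points in (2.6). Triangulating the facets independently gives at least $2^{cm^{k-1}}$ complete simplicial fans of depth at most two. By Lemmas 3.2 and 2.3(a), all their patterns occur for every $\gamma$.

The pattern of a system of $m$ affine inequalities is determined by the oriented matroid of its $m$ homogenized coefficient vectors together with the homogenizing coordinate vector. For fixed $n$, configurations of $m+1$ vectors in $\mathbb R^{n+1}$ have only $2^{O(m\log m)}$ oriented matroids [2, 5]. ∎

Finally, we show that for operators whose values are cones generated by fixed normals, the case $a'=0$ of (2.5) captures Assumption 2.1 up to a constant factor. This is a polyhedral analogue, for implicit resolvents, of Minty's characterization of resolvents [10].

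THEOREM 3.4. *Let $D$ be a set-valued operator on $\mathbb R^n$ whose nonempty values are cones generated by subsets of $\{r_1,\dots,r_m\}$. Let $L$ be as in Lemma 2.3, and let $0<\gamma<1$. If $D(u)=A(u,u)$ for a family satisfying Assumption 2.1, then $D$ has closed graph, $\mathrm{Id}+D$ is onto, and*

$$\langle a,v-u\rangle\le\gamma\|a\|\,\|v-u\|\qquad\text{for }a\in D(u),\ v\in\operatorname{dom}D. \tag{3.5}$$

*Conversely, if these three conditions hold and $\gamma':=2L\sqrt m\,\gamma<1$, then $D(u)=N_{K(u)}(u)$ for nonempty polyhedra $K(u)$ satisfying Assumption 2.1 with constant $\gamma'$.*

*Proof.* The relation $a\in D(u)$ is equivalent to $u=J_{A(u)}(u+\rho a)$, which is a closed condition. The contraction $u\mapsto J_{A(u)}z$ has a fixed point for each $z$, so $\mathrm{Id}+\rho D=\mathrm{Id}+D$ is onto. Lemma 2.1 gives (3.5).

For the converse, the sets $U_i=\{u:r_i\in D(u)\}$ are closed. Discard the indices with $U_i=\emptyset$. The proof of Lemma 2.3(a) applies to the remaining system with the same $L$. Using McShane's extension formula, put

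$$\beta_i(v)=\inf_{u\in U_i}\big\{\langle r_i,u\rangle+2\gamma\|v-u\|\big\}.$$

For $v\in\operatorname{dom}D$, (3.5) gives $\beta_i(v)-\langle r_i,v\rangle\ge\gamma\operatorname{dist}(v,U_i)$, and the left side is zero on $U_i$. In particular, $\beta_i$ is finite and $2\gamma$-Lipschitz.

Let $b(v)$ be the projection of $\beta(v)$ onto the closed convex cone $\{b:K_b\ne\emptyset\}$, and put $K(v)=K_{b(v)}$. Then Assumption 2.1 holds with constant $\gamma'$. For $v\in\operatorname{dom}D$ we have $b(v)=\beta(v)$, and the active normals are exactly the $r_i$ in $D(v)$. Hence $N_{K(v)}(v)=D(v)$ there.

If $v\in K(v)$, write $v=u+a$ with $a\in D(u)$. Both $u$ and $v$ are fixed points of the contraction $x\mapsto P_{K(x)}v$. Thus $v=u\in\operatorname{dom}D$, so the two operators have the same domain. ∎

*Remark* 3.1. Fix any strongly monotone Lipschitz operator $T$. For small $\varepsilon$, the families of Lemma 3.2 give uniquely solvable problems with Lipschitz solution maps. By Example 3.1 with $k=1$, seven smooth nondegenerate constraints in $\mathbb R^3$ already give such a problem whose operator $D$ is not of the form (2.4). The constants in Theorem 3.1 depend on the tiling. We have not determined the least $\gamma$, if there is one below $1$, at which a tiling of infinite depth can be realized.

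## REFERENCES

1. A. Akopyan and R. Karasev, Kadets-type theorems for partitions of a convex body, *Discrete Comput. Geom.* **48** (2012), 766–776.
2. N. Alon, The number of polytopes, configurations and real matroids, *Mathematika* **33** (1986), 62–71.
3. S. Dafermos, Sensitivity analysis in variational inequalities, *Math. Oper. Res.* **13** (1988), 421–434.
4. J. A. De Loera, J. Rambau, and F. Santos, "Triangulations: Structures for Algorithms and Applications," Springer, Berlin, 2010.
5. J. E. Goodman and R. Pollack, Upper bounds for configurations and polytopes in $\mathbb R^d$, *Discrete Comput. Geom.* **1** (1986), 219–227.
6. A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* **49** (1952), 263–265.
7. R. Jaume and G. Rote, Recursively-regular subdivisions and applications, *J. Comput. Geom.* **7** (2016), 185–220.
8. G. Kalai, Many triangulated spheres, *Discrete Comput. Geom.* **3** (1988), 1–14.
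9. S. Lu and S. M. Robinson, Variational inequalities over perturbed polyhedral convex sets, *Math. Oper. Res.* **33** (2008), 689–711.
10. G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* **29** (1962), 341–346.
11. Yu. Nesterov and L. Scrimali, Solving strongly monotone variational and quasi-variational inequalities, *Discrete Contin. Dyn. Syst.* **31** (2011), 1383–1396.
12. E. Nevo, F. Santos, and S. Wilson, Many triangulated odd-dimensional spheres, *Math. Ann.* **364** (2016), 737–762.
13. M. A. Noor and K. I. Noor, Sensitivity analysis for quasi-variational inclusions, *J. Math. Anal. Appl.* **236** (1999), 290–299.
14. M. A. Noor and W. Oettli, On general nonlinear complementarity problems and quasi-equilibria, *Matematiche (Catania)* **49** (1994), 313–331.
15. J. V. Outrata, Solution behaviour for parameter-dependent quasi-variational inequalities, *RAIRO Rech. Opér.* **30** (1996), 399–415.
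16. S. M. Robinson, Normal maps induced by linear transformations, *Math. Oper. Res.* **17** (1992), 691–714.
17. G. Wachsmuth, Elliptic quasi-variational inequalities under a smallness assumption: Uniqueness, differential stability and optimal control, *Calc. Var. Partial Differential Equations* **59** (2020); arXiv:1909.02934.
18. G. Wachsmuth, From resolvents to generalized equations and quasi-variational inequalities: Existence and differentiability, *J. Nonsmooth Anal. Optim.* **3** (2022); arXiv:2109.13569.
19. D. W. Walkup and R. J.-B. Wets, Lifting projections of convex polyhedra, *Pacific J. Math.* **28** (1969), 465–475.
20. N. D. Yen, Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint, *Math. Oper. Res.* **20** (1995), 695–708.
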